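# Grey wolf optimizer without the stagnation assumption: sampling distribution, exact stability criterion and sharp convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Shi proved the order-1 and order-2 stability of the grey wolf optimizer (GWO) under the stagnation assumption, which freezes its three leaders. This paper removes that assumption. Firstly, bounds on the sampling distribution are obtained that hold however the leaders move. Then, stability is characterized: the GWO is order-2 stable for every continuous objective with bounded sublevel sets and unique minimizer $x^*$ if and only if every coordinate hyperplane meeting the search space contains $x^*$. In that case it converges to $x^*$ in all moments. Otherwise the same convergence holds outside an initial event whose probability is exponentially small in the population size. Finally, sharp rates are found at regular minimizers. After $T$ iterations the variance is $e^{-\Theta(T)}$ if $x^*=0$. Outside the same initial event, it is $\Theta(T^{-2})$ if $x^*$ is interior and has no zero coordinate.

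## 1. Introduction

Meta-heuristic algorithms search for a minimum by random sampling guided by good points found earlier. This feedback is also the main obstacle to their analysis, since the sampling distribution depends on the objective through the history of the run. The usual remedy is the stagnation assumption, under which the guiding points never change.

The grey wolf optimizer (GWO) of Mirjalili, Mirjalili and Lewis [1] is a widely used swarm-based algorithm of this kind. Three leaders guide all search agents, and the step size is reduced linearly over a budget of $T$ iterations.

The closest earlier work is that of Wang and Shi [2]. For constant leaders they described the sampling distribution and proved that the mean of each agent converges and its variance tends to zero. The part II announced there builds a global convergence analysis on these results. Markov chain analyses of the GWO have also appeared, but [3] points out that they treat its time-varying parameter as constant. For particle swarm optimization, stagnation has been replaced by assumptions on the distribution of the best positions [4, 5], and a regularized model has been analyzed in [6]. Loss of mobility in individual coordinates has been studied for other swarm methods in [7, 8]. Experiments show that the GWO performs much better when the minimizer is the origin [9, 10], and variants have been designed to correct this bias [11]. We know of no earlier stability criterion or convergence rate for the GWO with its actual leader update.

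In this paper the leaders are updated as in the algorithm itself, in any dimension and with any population of at least three agents. The stability theorem of [2] is improved in three respects.

- Stability of all orders is proved without stagnation, and the limit is the global minimizer (Proposition 2.1).
- The exact order of the variance is found, which quantifies the bias towards the origin (Propositions 2.2 and 2.3).
- A necessary and sufficient condition is given for order-2 stability to hold for all objectives with a given minimizer (Proposition 3.2).

The proofs use two classical ideas: repeated positive chances of improvement, as in Solis and Wets [12], and Foster–Lyapunov drift [13]. The forms needed here are proved in full.

Section 2 defines the algorithm, section 3 studies its sampling distribution, section 4 contains the stability analysis, and section 5 concludes. Proofs are collected in the Appendix.

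## 2. An introduction of GWO with moving leaders

Let $B=\prod_{j=1}^D[l_j,l'_j]$ with $l_j<l'_j$. The search space is either $\Omega=\mathbb R^D$, as in [2], or $\Omega=B$, in which case new positions are clipped to the box. Let $\Pi$ be the coordinatewise projection onto $\Omega$. The objective $f:\Omega\to\mathbb R$ is always continuous with bounded sublevel sets.

The initial positions $x_1(1),\dots,x_N(1)$, $N\ge3$, are independent and uniform in $B$. The best three, in order, are the leaders $p_1(1),p_2(1),p_3(1)$. Put $\bar p=(p_1+p_2+p_3)/3$ and $a(t)=2(1-t/T)$. For $1\le t<T$,

$$y_{ij}(t+1)=\bar p_j(t)+\frac{a(t)}3\sum_{k=1}^3U_k\,\big|(1+V_k)p_{kj}(t)-x_{ij}(t)\big|,\qquad x_i(t+1)=\Pi y_i(t+1).\tag{2.1}$$

The variables $U_k,V_k$ are independent, uniform on $[-1,1]$, and drawn afresh for each $i,j,t$. The coefficients in [2] are $A_{kj}=a(t)U_k$ and $C_{kj}=1+V_k$.

The new positions are then examined in turn. Each replaces the first leader whose objective value is strictly larger than its own, if there is one. This is rule (2.4)–(2.6) of [2], applied agent by agent. With $F_k(t)=f(p_k(t))$ and $F_0=-\infty$, it has two properties:

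- **(L1)** $F_1\le F_2\le F_3$, and each $F_k$ is non-increasing in $t$.
- **(L2)** If $f(x_i(t+1))>F_{k-1}(t)$, then $F_k(t+1)\le f(x_i(t+1))$.

Indeed, such a position cannot replace an earlier leader. It therefore replaces the $k$th leader unless that leader is already at least as good. All results also hold for the variant that keeps the three best points seen so far, with ties broken in a fixed order. The algorithm returns $p_1(T)$.

## 3. Analytical model of sampling distribution without stagnation assumption

### 3.1 Preliminaries and assumptions

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $\mathbb D$ for variance, and $\mathcal F_t$ for the history up to time $t$. Choose $M$ so that $[-M,M]^D$ contains $\{f\le\max_Bf\}$. By (L1),
$$m(t):=\max_k\|p_k(t)\|\le M.$$

Positive constants $c,C$ may change from line to line. They may depend on the problem and on fixed parameters such as a tolerance or a moment order, but not on $T$ or $N$. Throughout, $T$ is sufficiently large.

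Define

$$R_{ij}(t)=\frac13\sum_{k=1}^3\big(|p_{kj}(t)|+|x_{ij}(t)-p_{kj}(t)|\big),\qquad Q_i(t)=\prod_j\big[\bar p_j-aR_{ij},\ \bar p_j+aR_{ij}\big].$$

The box $Q_i(t)$ is the closure of the one identified in Corollary 2.4 of [2]. The results of this section hold for any adapted leaders in $\Omega\cap[-M,M]^D$, including constant ones.

### 3.2 Sampling distribution analysis of one update

**Proposition 1.1**

We have $y_{ij}(t+1)=\bar p_j(t)+a(t)R_{ij}(t)Z_{ij}$, where the $Z_{ij}\in[-1,1]$ are conditionally independent given $\mathcal F_t$, and

$$\mathbb P(|Z_{ij}-z|\le\eta\mid\mathcal F_t)\ge(\eta/4)^6\qquad(|z|\le1,\ 0<\eta\le1),\tag{3.1}$$

$$\mathbb P(|Z_{ij}-z|\le\eta\mid\mathcal F_t)\le13\,\eta^{2/3}\qquad(z\in\mathbb R,\ \eta>0).\tag{3.2}$$

Moreover, for each $k$,

$$\max\big\{|x_{ij}|,\ |\bar p_j|,\ |x_{ij}-\bar p_j|,\ |p_{kj}-\bar p_j|,\ |p_{kj}|/3\big\}\le R_{ij}\le2m+|x_{ij}|.\tag{3.3}$$

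By (3.3), $Q_i(t)$ contains the origin and all leaders when $a(t)\ge1$. When $a(t)\ge3/2$, its $j$th side also contains $[x_{ij}-R_{ij}/2,\,x_{ij}+R_{ij}/2]$. Since $\Pi$ does not increase the distance to a point of $\Omega$, (3.1) with tolerance $1/\Lambda$ gives:

**Corollary 1.1**

If $z\in Q_i(t)\cap\Omega$, $\Lambda\ge1$ and $a(t)\max_jR_{ij}(t)\le\Lambda\eta$, then
$$\mathbb P(\|x_i(t+1)-z\|\le\eta\mid\mathcal F_t)\ge(4\Lambda)^{-6D}.$$

### 3.3 Moments and final spread of the population

**Proposition 1.2**

$$\mathbb E\big[|x_i(t+1)|^2\mid\mathcal F_t\big]\le\tfrac23|x_i(t)|^2+4D\,m(t)^2,\tag{3.4}$$

$$\mathbb D\big(x_{ij}(t+1)\mid\mathcal F_t\big)\ge c\,a(t)^2R_{ij}(t)^2,\qquad \mathbb Dx_{ij}(T)\ge e^{-CT}.\tag{3.5}$$

**Proposition 1.3**

For every realization and every $t\ge0.95T$,

$$\|x_i(t)\|\le5\sum_{\tau=1}^{t-1}0.9^{\,t-1-\tau}m(\tau)+0.9^{\,t-1}M\le51M.\tag{3.6}$$

Hence $R_{ij}(t)\le53M$ for these $t$, and

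$$\|x_i(T)-\bar p(T-1)\|\le106M/T.\tag{3.7}$$

**Remark 1**

For constant leaders, (3.7) already implies the order-1 and order-2 stability proved in [2], and it bounds the $r$th central moment by $CT^{-r}$ for every $r$. The support can grow exponentially in the first half of the run (Proposition 3.1 of [2]). The second half more than reverses this growth, because $2<e$.

The next result limits the attainable accuracy for every objective.

**Proposition 1.4**

Let $z$ be an interior point of $\Omega$ with at least two nonzero coordinates. For all $\eta>0$,

$$\mathbb P\Big(\min_{i\le N,\ t\le T}\|x_i(t)-z\|\le\eta/T\Big)\le CN\eta^{4/3}.$$

## 4. Stability analysis of GWO without stagnation assumption

Because $a(t)$ depends on $T$, limits are taken at the final iteration as $T\to\infty$. The stability proof in [2] does the same.

**Definition 1**: The GWO is *order-1 stable* if $\lim\mathbb Ex_{ij}(T)$ exists, and *order-2 stable* if $\mathbb Dx_{ij}(T)\to0$, for all $i,j$. It is *stable of all orders at $z$* if $\mathbb E\|x_i(T)-z\|^r\to0$ for all $i$ and $r>0$.

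The last property implies the first two.

### 4.1 Stability of all orders

From now on $f$ has a unique global minimizer $x^*\in B$, with value $f^*$. Put

$$J=\{j:x^*_j\ne0\},\qquad H=\{x\in\Omega:\ x_j=0\text{ for some }j\in J\}.$$

By compactness, $\inf_Hf>f^*$. Fix $h$ with $f^*<h<\inf_Hf$, and let $v>0$ be the fraction of the volume of $B$ on which $f\le h$. The event $\mathcal E=\{F_1(1)\le h\}$ depends only on the initial population, and

$$\mathbb P(\mathcal E)=1-(1-v)^N.$$

Conditioning on $\mathcal E$ is denoted by $\mathbb P_h,\mathbb E_h,\mathbb D_h$. If $H$ is empty we take $h=\max_Bf$, so that there is no conditioning.

**Proposition 2.1**

For every $\varepsilon>0$,

$$\mathbb P_h\big(F_3(\lfloor T/4\rfloor)>f^*+\varepsilon\big)\le Ce^{-cT}.$$

Under $\mathbb P_h$, the GWO is stable of all orders at $x^*$.

No convexity or smoothness is needed, and $f$ may have any number of local minima. The limiting sampling distribution follows.

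**Corollary 2.1**

If $x^*$ is interior to $\Omega$, then under $\mathbb P_h$ the variable $T\,(x_{ij}(T)-\bar p_j(T-1))$ converges in distribution to $\frac23|x_j^*|\sum_{k=1}^3U_k|V_k|$.

### 4.2 Sharp convergence rates

**Definition 2**: A local minimizer $z$ is *regular* if there are $q\ge1$, constants $\rho_0,c_1,c_2>0$, and a convex function $\varphi$ on the ball $\{\|x-z\|\le2\rho_0\}$ such that

$$c_1\|x-z\|^q\le\varphi(x)\le c_2\|x-z\|^q,$$

and $f=f(z)+\varphi$ on the part of the ball lying in $\Omega$.

An interior minimizer of a $C^2$ function with positive definite Hessian is regular. The condition is purely local. Define the final error

$$e_T=\max\Big\{\max_i\|x_i(T)-x^*\|,\ \max_k\|p_k(T)-x^*\|\Big\}.$$

**Proposition 2.2**

Let $x^*=0$ be regular. Without any conditioning, $\mathbb Ee_T^r\le Ce^{-cT}$ for every $r>0$, and

$$e^{-CT}\le\mathbb Dx_{ij}(T)\le Ce^{-cT}.$$

This covers the usual sphere, Rastrigin and Griewank functions.

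**Proposition 2.3**

Let $x^*$ be regular, interior to $\Omega$, and without zero coordinates. Then

$$\mathbb P_h(e_T>u/T)\le Ce^{-cu}\quad(u>0),\qquad cT^{-2}\le\mathbb D_hx_{ij}(T)\le CT^{-2}.$$

If $D\ge2$, then also $\mathbb P_h(\|p_1(T)-x^*\|\le\eta/T)\le CN\eta^{4/3}$ for all $\eta>0$.

For fixed $N$ and $D\ge2$, the error of the returned solution therefore has exact order $1/T$ under $\mathbb P_h$. A shift of the objective can thus turn an exponential rate into a polynomial one. Since $e_T\le52M$, we also have the unconditional bound

$$\mathbb Ee_T^r\le C\big(T^{-r}+(1-v)^N\big).$$

A population of size $N\ge(r/v)\ln T$ therefore gives the rate $T^{-r}$ without conditioning.

### 4.3 Exact criterion for order-2 stability

The conditioning on $\mathcal E$ cannot be omitted in general.

**Proposition 3.1**

Let $0\in B$ be a regular local minimizer. For every fixed $N$ and every $\rho>0$,

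$$\liminf_{T\to\infty}\mathbb P\big(\|x_i(t)\|\le\rho\text{ for all }i\le N,\ t\le T\big)>0.$$

If $x_j^*\ne0$, then $\liminf_T\mathbb Dx_{ij}(T)>0$.

For example, the GWO is neither order-2 stable nor globally convergent for $3x^4-16x^3+18x^2$ with $B=[-4,4]$. This function has a local minimum at $0$ and its global minimum at $3$.

The main criterion can now be stated.

**Proposition 3.2**

Fix $N\ge3$ and $x^*\in B$. If $\Omega=\mathbb R^D$, assume $0\in B$. The following are equivalent.

(a) Every coordinate hyperplane $\{x_j=0\}$ that meets $\Omega$ contains $x^*$.

(b) For every objective with unique global minimizer $x^*$, the GWO is stable of all orders at $x^*$.

(c) For every objective with unique global minimizer $x^*$, the GWO is order-2 stable.

When $\Omega$ contains the origin, (a) says exactly that $x^*=0$. When $\Omega$ meets no coordinate hyperplane, (a) holds for every $x^*$.

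**Remark 2**

Convexity alone does not prevent failure. Take $\Omega=[0,1]^D$ and $f(x)=\sum_j(x_j-\frac14)^2$. With positive probability, all initial positions are worse than the origin. By (3.1), with probability bounded below uniformly in $T$, all $Z_{ij}\le-2/3$ at the first update. By (3.3), every agent is then clipped to the origin. All three leaders are replaced by the origin, and nothing moves again. Since the agents converge to $x^*$ on $\mathcal E$, order-2 stability fails.

## 5. Conclusion

The stability theorem of [2] extends to the GWO with moving leaders, and to moments of all orders, under the condition of Proposition 3.2. That condition is also necessary if the theorem is to hold for all objectives with a given minimizer. When it fails, one good initial agent is enough for convergence. The variance decays exponentially at a regular minimizer at the origin, and as $T^{-2}$ at a regular interior minimizer with no zero coordinate.

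The constants obtained deteriorate rapidly with the dimension, so the results describe asymptotic behavior and are not practical runtime estimates. Two questions remain open. One is the exact rate when $x^*$ has both zero and nonzero coordinates. The other is whether conditioning is needed for smooth convex objectives when the origin is interior to $\Omega$.

## Appendix

**Proof of proposition 1.1**

Suppress $i,j,t$ and put $d_k=|p_k|+|x-p_k|$. Then

$$Z=\sum_kw_kU_k\xi_k,\qquad w_k=\frac{d_k}{3R},\qquad \xi_k=\frac{|(p_k-x)+V_kp_k|}{d_k}\in[0,1].$$

Set $\xi_k=1$ if $d_k=0$, and $w_k=1/3$ if $R=0$. The weights $w_k$ sum to one.

For (3.1), choose the endpoint of $[-1,1]$ at which $V_kp_k$ and $p_k-x$ have the same sign. With probability $\eta/4$, $V_k$ is within $\eta/2$ of this endpoint, and then $\xi_k\ge1-\eta/2$. Also $|U_k-z|\le\eta/2$ with probability at least $\eta/4$. These six independent events together imply $|Z-z|\le\eta$.

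For (3.2), take $k$ with $w_k\ge1/3$. If $|p_k|\le d_k/3$, then $\xi_k\ge1/3$. Otherwise $\xi_k$ is the absolute value of a variable with density at most $3/2$. In both cases $\mathbb P(\xi_k\le u)\le3u$, so $\mathbb E\xi_k^{-2/3}\le3^{5/3}$. Integrating first over $U_k$,

$$\mathbb P(|Z-z|\le\eta)\le\mathbb E\min(1,3\eta/\xi_k)\le(3\eta)^{2/3}\,3^{5/3}<13\eta^{2/3}.$$

For (3.3), the triangle inequality through $0$ and through $x$ gives $|p_k-p_l|\le(d_k+d_l)/2$. Hence $3|p_3-\bar p|\le d_3+(d_1+d_2)/2\le3R$, and likewise for $p_1,p_2$. The other bounds follow directly from the triangle inequality. □

**Proof of proposition 1.2**

In one coordinate, using $a\le2$ and $(p_k-x)^2\le\frac32x^2+3m^2$,

$$\mathbb E[y^2\mid\mathcal F_t]=\bar p^2+\frac{a^2}{27}\sum_k\Big((p_k-x)^2+\frac{p_k^2}3\Big)\le\frac23x^2+3m^2.$$

The projected value lies between $y$ and $\bar p$, so its square is at most $y^2+m^2$. Summing over coordinates gives (3.4).

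By (3.1), each of the events $Z\ge1/2$ and $Z\le-1/2$ has conditional probability at least $8^{-6}$. The resulting positions are separated by at least $\frac12\min(aR,\,l'_j-l_j)$ with clipping, and by at least $aR$ without it. With clipping we have $aR\le6M$, so the separation is at least $caR$ in both cases. This proves the first part of (3.5).

As $R\ge|x|$, it follows that $\mathbb Dx_{ij}(t+1)\ge ca(t)^2\,\mathbb Dx_{ij}(t)$. Iterate, using $\prod_{t<T}a(t)=2^{T-1}T!/T^T\ge\frac12(2/e)^T$. □

**Proof of proposition 1.3**

Since $\bar p\in\Omega$, we have $\|x_i(t+1)-\bar p(t)\|\le a(t)\max_jR_{ij}(t)$. By (3.3),

$$\|x_i(t+1)\|\le5m(t)+a(t)\|x_i(t)\|.$$

Let $t\ge t_1:=\lceil0.95T\rceil$. Because $a$ decreases, the geometric mean of $a(\tau),\dots,a(t-1)$ is at most that of $a(1),\dots,a(t_1-1)$. The latter converges to

$$\exp\Big(\frac1{0.95}\int_{0.05}^1\ln(2u)\,du\Big)=0.861\ldots<0.9.$$

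Thus $\prod_{\sigma=\tau}^{t-1}a(\sigma)\le0.9^{\,t-\tau}$ for large $T$. Iterating the recursion gives (3.6). Then (3.7) follows from $a(T-1)=2/T$. □

**Proof of proposition 1.4**

Say $|z_1|,|z_2|\ge\zeta>0$. By enlarging $C$, we may assume that $\eta$ is smaller than $\zeta/4$ and than the distance from $z$ to $\partial\Omega$.

If $\|x_i(t+1)-z\|\le\eta/T$, no clipping has occurred. For $j=1,2$ we then have $\frac34\zeta\le|y_{ij}(t+1)|\le3R_{ij}(t)$. So the event is possible only if $R_{i1}(t),R_{i2}(t)\ge\zeta/4$. By (3.2) and conditional independence, its probability is at most

$$169\Big(\frac{4\eta}{Ta(t)\zeta}\Big)^{4/3}=C\Big(\frac{\eta}{T-t}\Big)^{4/3}.$$

Sum over $t$ and $i$. The initial positions contribute at most $CN\eta^2$. □

**Two auxiliary lemmas**

Let $g$ be a strictly increasing function of $f$. Write $G_k(t)=g(p_k(t))$, $G_0=-\infty$ and $\Phi=G_1+G_2+G_3$. By (L1), $\Phi$ is non-increasing.

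**Lemma A.** *Suppose that on a set $\Gamma\subset Q_1(t)\cap\Omega$ the function $g$ takes every value in an interval of length $\gamma>0$ contained in $(-\infty,G_3(t)]$. Suppose also that $|g(x)-g(z)|\le\gamma/12$ whenever $z\in\Gamma$, $x\in\Omega$ and $\|x-z\|\le\eta$. Then there is $z\in\Gamma$ such that*

$$\|x_1(t+1)-z\|\le\eta\ \Longrightarrow\ \Phi(t+1)\le\Phi(t)-\gamma/12.$$

*Proof.* The values $G_1,G_2$ cut the interval into at most three pieces. One piece has length at least $\gamma/3$ and lies between $G_{k-1}$ and $G_k$ for some $k$. Choose $z$ so that $g(z)$ is its midpoint. Then $G_{k-1}(t)<g(x_1(t+1))\le G_k(t)-\gamma/12$. Apply (L2) and (L1). □

**Lemma B.** *Let $X_n,Y_n\ge0$ be integrable and adapted, with $X_{n+1}\le X_n$. Let $b\ge1$ and $0<\kappa<1$. Writing $\mathbb E_n$ for conditional expectation, suppose*

$$\mathbb E_nY_{n+1}\le\tfrac23Y_n+bX_n,\qquad \mathbb E_nX_{n+1}\le(1-\kappa)X_n\ \text{ on }\{Y_n\le12bX_n\}.$$

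*Then $\mathbb EX_n\le\lambda^n\,\mathbb E(X_0+Y_0)$, where $\lambda=\max(5/6,\,1-\kappa/2)$.*

*Proof.* Put $K=2b/\kappa\ge1$. On $\{Y_n\le12bX_n\}$,

$$\mathbb E_n(Y_{n+1}+KX_{n+1})\le\tfrac23Y_n+(K-b)X_n.$$

On the complement, $bX_n\le Y_n/6-bX_n$, so the same bound holds with $5/6$ in place of $2/3$. Since $K-b=K(1-\kappa/2)$, the expectation of $Y_n+KX_n$ contracts by the factor $\lambda$ at each step. □

**Proof of proposition 2.1**

We work under $\mathbb P_h$. Since $\mathcal E\in\mathcal F_1$, the conditional estimates of section 3 remain valid. The compact set $\{f\le h\}$ misses $H$ and contains $p_1(t)$ for all $t$. By (3.3), there is $0<\delta\le\min(1,M)$ such that

$$R_{ij}(t)\ge\delta\qquad\text{for all }j\in J\text{ and all }i,t.\tag{A.1}$$

*Step 1.* Fix $K\ge2M+1$. We show that there are an integer $n_0$ and $\kappa>0$ such that, whenever $t+n_0\le T/4$ and $\|x_1(t)-x^*\|\le K$,

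$$\mathbb P\big(F_3(t+n_0)\le f^*+\varepsilon\mid\mathcal F_t\big)\ge\kappa.\tag{A.2}$$

In this time range $a\ge3/2$. Choose $0<\eta\le\delta/4$ so that $|f(x)-f(z)|\le\varepsilon/12$ for $x,z\in\Omega$ with $\|z\|\le M$ and $\|x-z\|\le\eta$. While $\|x_1-x^*\|\le K$, we have $aR_{1j}\le2(3M+K)$. By Corollary 1.1, the first agent then lands within $\eta$ of any chosen target in $Q_1\cap\Omega$ with conditional probability at least some $\kappa_0>0$.

First use the following target $z$. For $j\notin J$, take $z_j=0=x_j^*$. For $j\in J$, take the point of $[x_{1j}-\delta/2,\,x_{1j}+\delta/2]$ nearest to $x_j^*$. By (3.3) and (A.1), $z\in Q_1\cap\Omega$, whatever the current leaders are. A hit reduces $\|x_1-x^*\|$ by at least $\delta/4$, or leaves it at most $\delta/4$. After $n_1=\lceil4K/\delta\rceil$ consecutive hits, $\|x_1-x^*\|\le\delta/4$.

At that moment $Q_1$ contains both $x^*$ and $p_3$, and hence the segment $\Gamma$ joining them. If still $F_3>f^*+\varepsilon$, then $f$ takes all values in $[f^*,f^*+\varepsilon]$ on $\Gamma$. Apply Lemma A with $g=f$ and $\gamma=\varepsilon$. One further hit lowers $F_1+F_2+F_3$ by at least $\varepsilon/12$ and leaves $\|x_1-x^*\|\le2M+1\le K$.

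The round can therefore be repeated. The sum $F_1+F_2+F_3$ cannot be lowered in this way $n_2=\lfloor36(\max_Bf-f^*)/\varepsilon\rfloor+1$ times. This proves (A.2) with $n_0=(n_1+1)n_2$ and $\kappa=\kappa_0^{n_0}$.

*Step 2.* Put $b=12DM^2+1$. Iterating (3.4) gives, for every $n\ge1$,

$$\mathbb E\big[|x_1(t+n)|^2\mid\mathcal F_t\big]\le\tfrac23|x_1(t)|^2+b.$$

Use Step 1 with $K=\sqrt{12b}+2M+1$. At the times $t_n=1+nn_0\le T/4$, set

$$X_n=\mathbf 1\{F_3(t_n)>f^*+\varepsilon\},\qquad Y_n=X_n|x_1(t_n)|^2.$$

Lemma B gives $\mathbb E_hX_n\le(1+DM^2)\lambda^n$. With (L1), this proves the first assertion.

*Step 3.* The sets $\{f\le f^*+\varepsilon\}$ shrink to $x^*$ as $\varepsilon\to0$. Hence $\max_k\sup_{t\ge T/4}\|p_k(t)-x^*\|\to0$ in probability. By (3.7), $x_i(T)\to x^*$ in probability. By (3.6), all moments converge. □

**Proof of corollary 2.1**

Proposition 1.3 gives $\|x_i(T-1)-\bar p(T-2)\|\le212M/T$. So $x_i(T-1)$ and all $p_k(T-1)$ tend to $x^*$ in probability. The probability of clipping at the last step therefore tends to zero. Multiply (2.1) at $t=T-1$ by $T$ and pass to the limit. □

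**Geometry of a regular minimizer**

In the next two proofs, $x^*$ is regular and $g=(f-f^*)^{1/q}$. Let $W=\{x\in\Omega:\|x-x^*\|\le\rho_0\}$.

**Lemma C.** *There is $L\ge1$ such that:*

*(i) $g$ is $L$-Lipschitz on $W$;*

*(ii) $g(z)\le g(x)-\|x-z\|/L$ if $x\in W$ and $z$ lies on the segment from $x$ to $x^*$;*

*(iii) $\|x-x^*\|\le Lg(x)$ whenever $f(x)\le\max_Bf$.*

*Proof.* (i) Let $x,y\in W$ with $g(y)>g(x)$, and put $d=\|y-x^*\|$. The point $w=y+d(y-x)/\|y-x\|$ is within $2d$ of $x^*$. By convexity,

$$\frac{\varphi(y)-\varphi(x)}{\|y-x\|}\le\frac{\varphi(w)-\varphi(y)}d\le c_22^qd^{\,q-1}.$$

Now use $g(y)-g(x)\le(\varphi(y)-\varphi(x))/g(y)^{q-1}$ and $g(y)\ge c_1^{1/q}d$.

(ii) Write $z=x^*+\mu(x-x^*)$. By convexity,

$$g(z)\le\mu^{1/q}g(x)\le g(x)-\frac{(1-\mu)g(x)}q\le g(x)-\frac{c_1^{1/q}}q\|x-z\|.$$

(iii) This follows from (ii) on $W$, and from compactness and uniqueness of $x^*$ elsewhere. □

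Put $\varepsilon_0=\rho_0/(2L)$. We always have $\|p_k-x^*\|\le L\Phi$. Thus, once $\Phi\le\varepsilon_0$, the leaders stay within $\rho_0/2$ of $x^*$.

**Proof of proposition 2.2**

We first show that there is $\lambda<1$ such that, for $t_0\le t\le T/2$ and on the event $\{\Phi(t_0)\le\varepsilon_0\}$,

$$\mathbb E[\Phi(t)^2\mid\mathcal F_{t_0}]\le\lambda^{t-t_0}\big(\Phi(t_0)^2+|x_1(t_0)|^2\big).\tag{A.3}$$

Apply Lemma B with $X=\Phi^2$, $Y=|x_1|^2$ and $b=4DL^2$. Its first hypothesis follows from (3.4) and $m\le L\Phi$.

For the second, suppose $Y\le12bX$ and $\Phi>0$. Since $a\ge1$, the segment $\Gamma$ from $0$ to $p_3$ lies in $Q_1$. On it, $g$ takes all values in $[0,G_3]$. Lemma A applies with $\gamma=G_3\ge\Phi/3$ and $\eta=\gamma/(12L)\le\rho_0/2$. Moreover,

$$aR_{1j}\le2(2L+\sqrt{12b})\,\Phi\le72L(2L+\sqrt{12b})\,\eta.$$

By Corollary 1.1, $\Phi$ drops by at least $\Phi/36$ with conditional probability bounded below. This verifies the second hypothesis and proves (A.3).

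Now take $t_0=\lfloor T/4\rfloor$. Here $H$ is empty, so Proposition 2.1 gives $\mathbb P(\Phi(t_0)>\varepsilon_0)\le Ce^{-cT}$. Also $\mathbb E|x_1(t_0)|^2\le C$ by (3.4), and $\Phi$ is bounded. Hence $\mathbb E\Phi(\lfloor T/2\rfloor)^2\le Ce^{-cT}$.

Splitting the sum in (3.6) at $T/2$ gives

$$e_T\le50L\,\Phi(\lfloor T/2\rfloor)+C\,0.9^{\,T/2}.$$

Thus $\mathbb Ee_T^2\le Ce^{-cT}$. Other moments follow from boundedness and Jensen's inequality. The lower bound is (3.5). □

**Proof of proposition 2.3**

Work under $\mathbb P_h$, and decrease $\rho_0$ so that $W$ is a full ball inside $\Omega$. Now (A.1) holds for every $j$. Fix $0<\theta\le1/20$ with $2\theta\delta\le\rho_0/4$. For $1\le s\le\theta T$, put

$$\phi_s=\Phi(T-s),\qquad\gamma_s=\frac{a(T-s)\,\delta}L=\frac{2s\delta}{LT}.$$

*Step 1.* We claim that there is $\kappa>0$ such that

$$3\gamma_s\le\phi_s\le\varepsilon_0\ \Longrightarrow\ \mathbb P\big(\phi_{s-1}\le\phi_s-\gamma_s/12\mid\mathcal F_{T-s}\big)\ge\kappa.\tag{A.4}$$

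Let $\Gamma$ be the ball of radius $a\delta$ about $\bar p$, at time $T-s$. It lies in $Q_1$ and within $3\rho_0/4$ of $x^*$. There are two cases.

- If $x^*\notin\Gamma$, moving from $\bar p$ a distance $a\delta$ towards $x^*$ lowers $g$ by at least $\gamma_s$, by Lemma C(ii). The starting value satisfies $g(\bar p)\le G_3$, by convexity of $f$ on $W$.
- If $x^*\in\Gamma$, then $\Gamma$ also contains a point at distance at least $a\delta$ from $x^*$. So $g$ takes all values in $[0,\gamma_s]$ on $\Gamma$, and $\gamma_s\le\phi_s/3\le G_3$.

In either case Lemma A applies with $\gamma=\gamma_s$ and $\eta=\gamma_s/(12L)\le\rho_0/4$. By Proposition 1.3, $aR_{1j}\le53Ma=(636ML^2/\delta)\,\eta$. Corollary 1.1 gives (A.4).

*Step 2.* Let $s_0$ be the largest power of two not exceeding $\theta T$. Then $\gamma_{s_0}\ge\theta\delta/L$. By Proposition 2.1, the event

$$\mathcal A=\{\phi_{s_0}\le\min(\varepsilon_0,6\gamma_{s_0})\}$$

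has probability at least $1-Ce^{-cT}$.

Let $s\le s_0/2$ be a power of two, and consider

$$\mathcal A_s=\mathcal A\cap\{\phi_{2s}\le6\gamma_{2s},\ \phi_s>6\gamma_s\}.$$

Call a step $\sigma\in(s,2s]$ successful if the hypothesis of (A.4) fails at that step or the stated decrease occurs. Each step is successful with conditional probability at least $\kappa$. The number $S$ of successful steps therefore satisfies $\mathbb E_he^{-S}\le(1-\kappa/2)^s$.

On $\mathcal A_s$ the hypothesis holds at every such step, because $\varepsilon_0\ge\phi_\sigma\ge\phi_s>6\gamma_s\ge3\gamma_\sigma$. Each success then lowers $\Phi$ by at least $\gamma_s/12$, while $\phi_{2s}-\phi_s<6\gamma_s$. So $S<72$ on $\mathcal A_s$, and

$$\mathbb P_h(\mathcal A_s)\le e^{72}(1-\kappa/2)^s.$$

If $\mathcal A$ occurs and $\phi_s>6\gamma_s$, then $\mathcal A_{s'}$ occurs for some power of two $s'\in[s,s_0/2]$. Summing, and using $\phi_1\le\phi_s$,

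$$\mathbb P_h\big(T\phi_1>12\delta s/L\big)\le Ce^{-cs}$$

for all powers of two $s\le s_0$. Since $s_0\ge\theta T/2$ and $T\phi_1\le CT$, adjusting constants gives $\mathbb P_h(T\phi_1>u)\le Ce^{-cu}$ for all $u>0$.

*Step 3.* By (3.7), $e_T\le L\phi_1+106M/T$. This gives the tail bound and the upper bound on the variance. The lower bound on the variance follows from (3.5) and (A.1). The last assertion follows from Proposition 1.4 and $\mathbb P(\mathcal E)\ge v$. □

**Proof of proposition 3.1**

We may assume that $\rho$ is at most the radius $\rho_0$ of the regular local minimizer $0$. Let $\pi$ be the projection onto the box $\{x\in\Omega:\|x\|\le\rho\}$, and put

$$\hat f(x)=f(\pi x)+\|x-\pi x\|.$$

This objective agrees with $f$ on that box. It has $0$ as its unique global minimizer, and $0$ is regular. Runs on $f$ and $\hat f$ with the same random numbers agree until a position leaves the box. It is therefore enough to prove the first assertion for $\hat f$, to which (A.3) applies.

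Condition on any initial population with $\|x_i(1)\|\le\varepsilon$ for all $i$. For small $\varepsilon$ we have $\Phi(1)\le3L\varepsilon\le\varepsilon_0$. By (A.3) and the monotonicity of $\Phi$,

$$\sum_{t\le T}\mathbb E\Phi(t)^2\le C\varepsilon^2\Big(\sum_{n\ge0}\lambda^n+T\lambda^{T/2-2}\Big)\le C\varepsilon^2.$$

Summing (3.4) over $t$, with $m\le L\Phi$, gives $\sum_{t\le T}\mathbb E|x_i(t)|^2\le C\varepsilon^2$ for each $i$. The probability that some agent ever leaves the box is thus at most $CN\varepsilon^2/\rho^2$. Choose $\varepsilon$ so that this is at most $1/2$. The initial event has positive probability independent of $T$, which proves the first assertion.

Return to $f$, and take $\rho\le|x_j^*|/2$. With probability bounded below, $|x_{ij}(T)|\le|x_j^*|/2$. By Proposition 2.1, also with probability bounded below, $|x_{ij}(T)-x_j^*|\le|x_j^*|/4$. Hence the variance is bounded away from zero. □

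**Proof of proposition 3.2**

Condition (a) means that $H$ is empty, so (b) follows from Proposition 2.1. Clearly (b) implies (c).

Suppose (a) fails. Choose $j$ such that $x_j^*\ne0$ and $\{x_j=0\}$ meets $\Omega$. Put

$$\rho=|x_j^*|/2,\qquad\psi(x)=(1+\rho^{-2})|x-x^*|^2-1.$$

If $\Omega=\mathbb R^D$, take $f(x)=\min\{|x|^2,\psi(x)\}$. Its unique global minimizer is $x^*$, and $0$ is a regular local minimizer. By Proposition 3.1, (c) fails.

If $\Omega=B$, take $f(x)=\min\{x_j^2,\psi(x)\}$. Again $x^*$ is the unique global minimizer. On the slab $|x_j|\le\rho$ we have $\psi\ge\rho^2$, so $f=x_j^2$ there. While all positions remain in the slab, their $j$th coordinates evolve exactly as a one-dimensional GWO minimizing $u^2$ on $[l_j,l'_j]$.

By the first assertion of Proposition 3.1, they remain in the slab throughout the run with probability bounded below. By Proposition 2.1, $x_{ij}(T)\to x_j^*$ in probability on the event $\mathcal E$, which has positive probability. Thus $\liminf_T\mathbb Dx_{ij}(T)>0$, and (c) fails. □
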